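# The Complete Hinge Loss Drives ReLU Networks to a Soft Margin at Rate 1/t

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complete hinge loss of Lizama (2020) is a hinge loss whose threshold is trained along with the weights. We determine its implicit bias for ReLU networks of any depth in which one layer is trained. Suppose the loss is applied example by example, with any fixed step sizes, on any data set and in any order. Then the iterates either stay bounded or converge in direction, at rate $\mathcal O(1/t)$, to a KKT point of the *soft*-margin problem. The full-batch version reaches a hard-margin KKT point at the same rate. We also show that, with small fixed steps, arbitrarily wide two-layer networks are universally consistent when trained forever without a regularizer. The rates come from a new extension of the perceptron cycling theorem: a walk with finitely many different steps, whose squared norm has bounded second differences, stays within bounded distance of a ray.

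## 1 Introduction

Let $q_i(u)=y_if(x_i;u)$ be the margin of a model with parameters $u$ on the $i$-th of $n$ examples. The soft-margin problem is
$$
\min_w\ \frac\lambda2\|w\|^2+H(w),\qquad H(w)=\frac1n\sum_{i=1}^n(1-q_i(w))_+ . \tag{1}
$$
The hard-margin problem is to minimize $\frac12\|w\|^2$ subject to $H(w)=0$.

Lizama (2020) proposed dropping the regularizer and replacing the threshold $1$ by a parameter $\beta$, which rises by $\alpha$ whenever the hinge loss vanishes. His theorem concerns linear models on separable data whose support vectors span the space. It gives the rate $\mathcal O(1/t)$ for the margin and $\mathcal O(1/\sqrt t)$ for the direction. His experiments raise three questions. Does this speed persist for ReLU networks? Why does $\alpha$ affect generalization? Can this loss generalize better than the exponential losses?

We address these questions for networks with one trained layer. The speed persists, in the strong form $u_t=\beta_tw+\mathcal O(1)$. When the loss is applied example by example, $w$ is a KKT point of (1), and the ratio of $\alpha$ to the learning rate acts as a regularization constant. The data need not be separable, and the network need not fit them. This allows training to continue forever without overfitting label noise.

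For exponential losses, Soudry et al. (2018) obtained the rate $\mathcal O(1/\log t)$ for the margin of linear models. For homogeneous networks that have fitted the data, Lyu and Li (2020) showed that limit directions of gradient flow are hard-margin KKT points, and Ji and Telgarsky (2020) showed that the direction converges. Schechtman and Schreuder (2025) characterized the limit points of nonsmooth SGD, assuming that the normalized margin stays bounded away from zero. Kou et al. (2023) treated two-layer networks with fixed output weights on nearly orthogonal data. None of these gives a polynomial rate for the direction. For linear models, other hinge-based schemes and faster algorithms are known (Molitor et al., 2019; Ji, Srebro and Telgarsky, 2021; Apidopoulos et al., 2022; Wang et al., 2023).

The closest precedent for our soft-margin limit is due to Panagiotakopoulos and Tsampouka (2013). They observed that the Pegasos algorithm for linear SVMs is a perceptron whose threshold grows on a prescribed linear schedule. Here the model is nonconvex, and linear growth of the threshold has to be proved. Treating the threshold as a variable goes back to the $\nu$-SVM (Schölkopf et al., 2000). For the subgradient method on general semialgebraic functions, Lai and Song (2025) prove that bounded iterates converge under steps $1/t$. Chzhen and Schechtman (2026) give stationarity rates whose worst-case exponent deteriorates with the dimension. In our piecewise linear setting the iterates themselves converge, with exponent one in every dimension.

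The remaining sections are as follows.

In **section 2** we state the ray theorem and deduce the $\mathcal O(1/t)$ rates. For linear models we also locate the exact transition from hard to soft margin.

In **section 3** we show that two-layer networks are universally consistent without early stopping. We also show that margin convergence can fail when both layers are trained.

In **section 4** we discuss the limits of these results and what remains open.

### 1.1 Notation and Definitions

The data are $(x_i,y_i)_{i=1}^n\subset\mathbb R^d\times\{\pm1\}$, norms are Euclidean, and $\sigma(a)=a_+=\max\{a,0\}$. We write $g_i(u)$ for the gradient of $q_i$ returned by backpropagation. The step sizes $\eta,\alpha>0$ are constant, and $\kappa=\alpha/\eta$. The initial point $(u_0,\beta_0)$ is arbitrary unless specified.

**Definition 1.1.** The *full-batch rule* with tolerance $\zeta\ge0$ is
$$
u_{t+1}=u_t+\eta\sum_{i:\,q_i(u_t)\le\beta_t}g_i(u_t),\qquad
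\beta_{t+1}=\beta_t+\alpha\,\mathbf 1\Big[\sum_i(\beta_t-q_i(u_t))_+\le\zeta\Big].
$$

Up to the normalization of the step sizes, this is Lizama's algorithm. On a single example with $\zeta=0$, it is a gradient step on $-\min\{q_i(u),\beta\}$, except that it fires both updates at the exact tie $q_i(u)=\beta$. The next rule breaks that tie in favor of $u$.

**Definition 1.2.** The *per-example rule* runs in epochs. Each epoch splits the data into batches and visits each batch $I$ once, making the simultaneous updates
$$
u\leftarrow u+\eta\sum_{i\in I}\mathbf 1[q_i(u)\le\beta]\,g_i(u),\qquad
\beta\leftarrow\beta+\alpha\sum_{i\in I}\mathbf 1[q_i(u)>\beta].
$$
The batches and their order may be chosen adversarially in every epoch. Under this rule, $(u_t,\beta_t)$ is the state after $t$ epochs.

**Definition 1.3.** Let $\partial q_i(w)$ be the convex hull of the limits of $g_i(w_k)$ over sequences $w_k\to w$. We call $w$ a *soft-margin KKT point* for $\lambda$ if there are $\nu_i\in[0,1]$ such that
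$$
\lambda w\in\frac1n\sum_i\nu_i\,\partial q_i(w),\qquad \nu_i=1\text{ if }q_i(w)<1,\qquad \nu_i=0\text{ if }q_i(w)>1. \tag{2}
$$
We call $w$ a *hard-margin KKT point* if $\min_iq_i(w)=1$ and $w\in\sum_i\mu_i\,\partial q_i(w)$ for some $\mu_i\ge0$ that vanish when $q_i(w)>1$.

For two-layer networks, $\partial q_i$ is the Clarke subdifferential, as in Lyu and Li (2020). For deeper networks it is generated by backpropagation, as in Bolte and Pauwels (2021). For linear models the two KKT points are the usual SVM solutions.

## 2 Parameter Convergence Rate (Piecewise Linear Models)

This section gives the statements and the shape of the argument. Complete proofs are in Appendix A. We make one assumption on the model and none on the data.

**Assumption 2.1.** Each $q_i$ is Lipschitz and each $g_i$ takes finitely many values. Moreover, $g_i(cu)=g_i(u)$ for $c>0$, and $\langle g_i(u),u\rangle=q_i(u)$.

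The assumption holds whenever $u$ consists of the weights and biases of one layer of a feedforward network, and the frozen layers above it are built from linear maps, ReLUs, leaky ReLUs and max-pooling. The frozen layers below it are arbitrary. In particular, it covers linear models and two-layer networks with fixed output weights. The $q_i$ are in general neither convex nor concave.

### 2.1 Steady Walk Properties

**Definition 2.1.** Let $z_{t+1}=z_t+v_t$ be an infinite walk in $\mathbb R^N$ with steps in a finite set $V$. Its *level* is $\ell_t=\langle v_t,z_t\rangle$. The walk is *steady*, with constant $D$, if $|\ell_{t+1}-\ell_t|\le D$ for all $t$.

Since $\|z_{t+1}\|^2-\|z_t\|^2=2\ell_t+\|v_t\|^2$, a walk is steady exactly when $\|z_t\|^2$ has bounded second differences. Our starting point is the perceptron cycling theorem (Block and Levin, 1970), which also underlies the $1/t$ rate of herding (Gelfand et al., 2010).

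**Lemma 2.1 (Perceptron Cycling).** *For every finite $V$ and $h\ge0$ there is a number $P(h)$ with the following property. Every finite or infinite walk $\xi_{r+1}=\xi_r+v_r$ that starts at $0$, with $v_r\in V$ and $\langle v_r,\xi_r\rangle\le h$, stays in the ball of radius $P(h)$.*

We need a version that holds uniformly over starting points. It says that a walk cannot move far without raising its level. We allow affine levels because the full-batch rule requires them.

**Lemma 2.2 (No Wandering).** *Let $A_1,\dots,A_K$ be affine functions. Let $z_{t+1}=z_t+\nabla A_{k_t}$ be a finite or infinite walk such that $\ell_t=A_{k_t}(z_t)$ satisfies $|\ell_{t+1}-\ell_t|\le D$. There is a number $M$, depending only on $D$ and the list of gradients, such that for $s\le t$:*

1. *If $\ell_r\le\ell_s+1$ for all $s\le r<t$, then $\|z_t-z_s\|\le M$ and $|\ell_t-\ell_s|\le M$.*
2. *In all cases, $\ell_t\ge\ell_s-M$.*

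Part 2 replaces the descent lemma, which is unavailable without smoothness. The level can fall at any single step, but these losses do not accumulate. Part 1 leads to the next lemma, which rules out slow divergence.

**Lemma 2.3 (Escape Is Linear).** *A steady walk is either bounded or satisfies $\liminf_t\ell_t/t>0$. The latter holds as soon as one level exceeds a constant depending only on $V$ and $D$.*

### 2.2 Passing to a Ray

Let $\rho_t=\ell_t/\|z_t\|$, with $\rho_t=0$ if $z_t=0$. This quantity plays the role of the normalized margin. In the next lemma the constant does not depend on how degenerate the set of steps is, which will matter in Section 3.

**Lemma 2.4 (Almost Monotonicity).** *For all $N,K,L,D$ and $\epsilon>0$ there is a number $R>0$ with the following property. Consider any steady walk in $\mathbb R^N$ with constant $D$ and at most $K$ different steps, each of norm at most $L$. If $\|z_s\|\ge R$ and $\rho_s\ge2\epsilon$, then $\rho_t\ge\rho_s-\epsilon$ for all $t\ge s$.*

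**Theorem 2.1 (Ray Theorem).** *For every steady walk there is a vector $z^*$ such that $\sup_t\|z_t-tz^*\|<\infty$.*

Kohlberg (1980) obtained such rays for piecewise linear maps that are nonexpansive. Our walks need not come from a continuous map, or from a map at all.

The proof has two stages. First, a scaling limit shows that $z_t/t$ converges to some $z^*$, with no rate. This stage and Lemma 2.4 follow the Lyapunov method of Benaïm et al. (2005) and Davis et al. (2020). Second, the residual $z_t-tz^*$ turns out to be a steady walk itself. It is sublinear, so Lemma 2.3 forces it to be bounded.

### 2.3 Main Result

In the coordinates $z=\eta^{-1}(u,\beta/\sqrt\kappa)$, the level of an epoch equals $\eta^{-1}\sum_i\min\{q_i(u_t),\beta_t\}$ up to a bounded error. This is a Lipschitz function of $z_t$, so the epochs form a steady walk.

**Theorem 2.2 (Soft Margin at Rate $1/t$).** *Under Assumption 2.1, every run of the per-example rule either is bounded or satisfies*
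$$
\beta_t=\eta n\lambda\,t+\mathcal O(1),\qquad u_t=\beta_tw+\mathcal O(1),\qquad
\Big\|\frac{u_t}{\|u_t\|}-\frac w{\|w\|}\Big\|=\mathcal O\Big(\frac1t\Big).
$$
*Here $\lambda>0$, and $w\ne0$ is a soft-margin KKT point for $\lambda$, with multipliers satisfying*
$$
\lambda=\kappa\Big(1-\frac1n\sum_i\nu_i\Big)=\frac{\kappa\,(1-H(w))}{1+\kappa\|w\|^2}. \tag{3}
$$
*The second alternative holds if $\sum_i\min\{q_i(u_t),\beta_t\}>C\eta$ for a single $t$, where $C$ depends only on the model, the data and $\kappa$.*

For $\beta_t>0$ the last condition reads $H(u_t/\beta_t)<1-C\eta/(n\beta_t)$. It asks only that the network once beat the zero predictor, whose hinge risk is $1$, by a multiple of the step size. Some condition is needed, since a network whose units are all inactive never moves.

**Theorem 2.3 (Hard Margin at Rate $1/t$).** *Under Assumption 2.1, every run of the full-batch rule either is bounded or satisfies $\beta_t=\Theta(t)$ and $u_t=\beta_tw+\mathcal O(1)$ for a hard-margin KKT point $w$. In the latter case,*
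$$
\Big\|\frac{u_t}{\|u_t\|}-\frac w{\|w\|}\Big\|=\mathcal O\Big(\frac1t\Big),\qquad
\Big|\frac1{\|w\|}-\frac{\min_iq_i(u_t)}{\|u_t\|}\Big|=\mathcal O\Big(\frac1t\Big).
$$
*The second alternative holds if $\beta$ is ever raised above a constant that does not depend on the initialization. It always holds for linear models on separable data.*

For linear models, this removes both assumptions of Lizama (2020), namely the spanning condition and the lower bound on $\alpha$. It also improves the rate for the direction from $1/\sqrt t$ to $1/t$.

### 2.4 Examples (Linear Model)

For linear models the limit of the per-example rule can be identified completely.

**Corollary 2.4 (Hard-to-Soft Transition).** *Let $f(x;u)=\langle u,x\rangle$ and suppose $\sum_iy_ix_i\neq0$. Then every run of the per-example rule is unbounded, and $(w,\lambda)$ depends only on the data and $\kappa$.*

*Suppose also that the data are separable, with hard-margin solution $\bar w$. Let $\mu^*$ be the least value of $\max_i\mu_i$ over the multipliers of $\bar w$. Then*
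$$
w=\bar w\quad\Longleftrightarrow\quad\kappa\,\big(n\mu^*-\|\bar w\|^2\big)\le1 .
$$

For instance, let five of the vectors $y_ix_i$ equal $(1,0)$ and let a sixth equal $(-1,1)$. Then $\bar w=(1,2)$. For $\alpha=\eta$, conditions (2) and (3) hold with $w=(1,\frac12)$, $\lambda=\frac13$ and $\nu=(\frac35,\dots,\frac35,1)$. The limit therefore misclassifies the outlier, although the data are separable and the loss has no regularizer.

The rate $1/t$ cannot be improved under either rule. Let the vectors $y_ix_i$ be $e_1$ and $e_2$, and start from $u_0=(0,\eta/2)$. The limit direction is $(1,1)/\sqrt2$, but the two coordinates of $u_t$ always differ by at least $\eta/2$. Since $\|u_t\|=\mathcal O(t)$, both the error in direction and the margin gap are $\Omega(1/t)$.

## 3 Complete Hinge for Two-Layer Networks

### 3.1 Consistency Without Early Stopping

Ji, Li and Telgarsky (2021) proved that two-layer ReLU networks with fixed output weights are consistent when trained on the logistic loss and stopped early. They asked what happens if training continues indefinitely. The hard-margin limit then fits every noisy label, and they showed that univariate rules that interpolate locally are inconsistent. With the per-example complete hinge, no stopping is needed.

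Let $(x,y)$ have any distribution in which $x$ is a unit vector with positive last coordinate. Any distribution of inputs takes this form after appending a $1$ and normalizing. The training set is an i.i.d. sample, and the network is
$$
f(x;u)=\frac1{\sqrt{2m}}\sum_{j=1}^m\Big(\sigma(\langle u_j^+,x\rangle)-\sigma(\langle u_j^-,x\rangle)\Big),
$$
with $\sigma'(0)=0$. For independent $\omega_j\sim\mathcal N(0,I_d)$, we start from
$$
u_j^+=u_j^-=\frac{\log n}{\sqrt{2m}}\,\omega_j,\qquad\beta_0=1,\qquad\text{and set}\quad\alpha=\frac\eta{\sqrt n}.
$$
Let $\operatorname{err}(u)$ be the test error of $\operatorname{sign}f(\cdot\,;u)$, with $\operatorname{sign}0=1$. Let $\operatorname{err}^*$ be the Bayes error.

**Theorem 3.1 (Consistency at Infinite Time).** *There is a function $\eta_0(n,m,d)>0$, independent of the distribution, with the following property. Run the per-example rule with any widths $m_n\to\infty$, any constant steps $\eta_n\le\eta_0(n,m_n,d)$, and any batches and orders. Then for every distribution,*
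$$
\limsup_{t\to\infty}\operatorname{err}(u_t)\longrightarrow\operatorname{err}^*\quad\text{in probability as }n\to\infty .
$$
*If $\operatorname{err}^*<\frac12$, then with probability tending to one the second alternative of Theorem 2.2 holds, and its limit satisfies $\operatorname{err}(w)\to\operatorname{err}^*$ in probability.*

The width may grow arbitrarily fast with $n$, so the theorem covers networks that could fit any labeling of distinct inputs. The iterates also leave every ball around the initialization.

The proof, in Appendix B, starts with a regret argument near the initialization, in the manner of Ji, Li and Telgarsky (2021). This finds one epoch at which $(1-H(w_t))/\sqrt{1+\kappa\|w_t\|^2}$ is at least about $1-2\operatorname{err}^*$, where $w_t=u_t/\beta_t$. Lemma 2.4 then preserves this bound forever, which controls both the hinge risk and the norm.

### 3.2 Training Both Layers

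Theorem 2.3 does not extend to networks in which all layers are trained.

**Proposition 3.2.** *Let $f(x)=a\,\sigma(\langle b,x\rangle)$, with examples $e_1,e_2\in\mathbb R^2$ both labeled $+1$. Train $(a,b)$ by the full-batch rule with $\beta_0=\zeta=0$, any $\alpha>0$ and any $0<\eta<1/\sqrt2$. For almost every positive initialization, the direction does not converge to the unique hard-margin KKT direction. The normalized margin $\min_iq_i/(a^2+\|b\|^2)$ does not converge to its maximum either.*

Here the gradients grow with the weights, so a fixed step keeps turning the parameter vector by a fixed angle.

## 4 Discussion

For networks with one trained layer, unbounded runs of the complete hinge stay within bounded distance of a ray. The ray points to a hard-margin KKT point if the threshold waits for the whole data set, and to a soft-margin KKT point if each example can raise it. For nonlinear models we do not claim that this point is a global optimum. Three directions remain.

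**Hyperparameter Choice.** Equation (3) gives a mechanism by which $\alpha$ affects generalization. However, Lizama's experiments train all layers and apply the all-or-nothing test of Definition 1.1 to batches of size 100. Our theorems do not cover that test at intermediate batch sizes.

**Explicit Constants.** Our $\mathcal O(1)$ terms depend on the data and the run, and $\eta_0$ comes from a compactness argument. We do not know whether polynomially small steps suffice in Theorem 3.1.

**Momentum.** Lizama also asked about momentum. Heavy-ball momentum on $(u,\beta)$ preserves the dichotomy of Theorem 2.2, the $1/t$ rate and conditions (2) and (3); see Remark A.1. Momentum coefficients that tend to one are not covered.

## References

- V. Apidopoulos, T. Poggio, L. Rosasco, S. Villa (2022). Iterative regularization in classification via hinge loss diagonal descent. arXiv:2212.12675.
- M. Benaïm, J. Hofbauer, S. Sorin (2005). Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44.
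- H. D. Block, S. A. Levin (1970). On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.* 26.
- J. Bolte, E. Pauwels (2021). Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.* 188.
- E. Chzhen, S. Schechtman (2026). On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.
- D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee (2020). Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20.
- A. Gelfand, Y. Chen, L. van der Maaten, M. Welling (2010). On herding and the perceptron cycling theorem. *NIPS*.
- Z. Ji, J. D. Li, M. Telgarsky (2021). Early-stopped neural networks are consistent. arXiv:2106.05932.
- Z. Ji, N. Srebro, M. Telgarsky (2021). Fast margin maximization via dual acceleration. arXiv:2107.00595.
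- Z. Ji, M. Telgarsky (2020). Directional convergence and alignment in deep learning. arXiv:2006.06657.
- E. Kohlberg (1980). Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.* 5.
- Y. Kou, Z. Chen, Q. Gu (2023). Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. arXiv:2310.18935.
- L. Lai, M. Song (2025). On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.
- M. Ledoux, M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- J. Lizama (2020). Implicitly maximizing margins with the hinge loss. arXiv:2006.14286.
- K. Lyu, J. Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- D. Molitor, D. Needell, R. Ward (2019). Bias of homotopic gradient descent for the hinge loss. arXiv:1907.11746.
- C. Panagiotakopoulos, P. Tsampouka (2013). The stochastic gradient descent for the primal L1-SVM optimization revisited. arXiv:1304.6383.
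- S. Schechtman, N. Schreuder (2025). The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668.
- B. Schölkopf, A. Smola, R. Williamson, P. Bartlett (2000). New support vector algorithms. *Neural Comput.* 12.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro (2018). The implicit bias of gradient descent on separable data. *JMLR* 19.
- M. Wang, Z. Min, L. Wu (2023). Achieving margin maximization exponentially fast via progressive norm rescaling. arXiv:2311.14387.
- T. Zhang (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.* 32.

## A Omitted proofs from Section 2

Throughout, $L>0$ is an upper bound on the norms of the steps. Lemma 2.1 is classical, and we include a proof of the form we use.

**Proof of Lemma 2.1.** Consider walks $\xi_s,\dots,\xi_t$ from arbitrary starting points, with $v_r\in V$ and $\langle v_r,\xi_r\rangle\le h$. Call one an *excursion* if $\|\xi_r\|\ge\|\xi_s\|$ throughout. Every walk from $0$ is an excursion. We show by induction on $|V|$ that, for some $P$, all excursions satisfy
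$$
\|\xi_t-\xi_s\|\le P,\qquad\|\xi_t\|^2\le\|\xi_s\|^2+P .
$$
This is trivial if $V\subseteq\{0\}$. Otherwise, let $P'$ work for all proper subsets of $V$.

The component of $\xi_r$ orthogonal to $\operatorname{span}V$ is constant, so we may assume it is zero. There is $c>0$ such that every $\xi\in\operatorname{span}V$ has $|\langle v,\xi\rangle|\ge c\|\xi\|$ for some $v\in V$. Choose $R$ with $cR>h+L^2+(1+L)P'$.

Suppose first that $\|\xi_s\|\ge R$, and take such a $v$ for $\xi_s$. If $v$ is first used at time $r<t$, the induction hypothesis applies to $\xi_s,\dots,\xi_r$. Hence $\|\xi_r-\xi_s\|\le P'$ and
$$
h\ge\langle v,\xi_r\rangle=\tfrac12\big(\|\xi_{r+1}\|^2-\|\xi_r\|^2-\|v\|^2\big)\ge-\tfrac12(P'+L^2).
$$
This gives $|\langle v,\xi_s\rangle|<cR$, a contradiction. So $v$ is never used, and both bounds hold with $P'$.

Now suppose $\|\xi_s\|<R$. If $\|\xi_t\|\ge R$, take the maximal final stretch on which the norm is at least $R$, and start it at a point of least norm. This is an excursion whose initial norm lies in $[R,R+L]$. By the first case, $\|\xi_t\|^2\le(R+L)^2+P'$. The same bound is trivial if $\|\xi_t\|<R$. Both endpoints are thus bounded, which completes the induction. ∎

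**Proof of Lemma 2.2.** Put $v_r=\nabla A_{k_r}$, $\xi_r=z_r-z_s$ and $a_r=A_{k_r}(z_s)-\ell_s$. Then $a_s=0$, the number $a_r$ depends only on the label $k_r$, and
$$
\ell_r-\ell_s=a_r+\langle v_r,\xi_r\rangle. \tag{4}
$$
Define $R_1=0$ and $R_{j+1}=R_j+D+2L\,P(1+R_j)$. Under the hypothesis of part 1, we claim the following for $s\le r\le t$: if $k_s,\dots,k_r$ include exactly $j$ different labels, then $|a_s|,\dots,|a_r|\le R_j$.

The claim holds for $r=s$. Suppose it holds for some $r<t$. By (4), $\langle v_p,\xi_p\rangle\le1+R_j$ for $s\le p\le r$. Lemma 2.1 bounds both $\|\xi_r\|$ and $\|\xi_{r+1}\|$ by $P(1+R_j)$. Subtracting (4) at times $r$ and $r+1$ gives $|a_{r+1}|\le R_{j+1}$. This proves the claim if $k_{r+1}$ is a new label. Otherwise $a_{r+1}$ repeats an earlier value, and the claim holds again.

Thus $|a_r|\le R_K$ throughout, and Lemma 2.1 gives $\|\xi_t\|\le P(1+R_K)$. By (4), part 1 holds with $M=R_K+(1+L)P(1+R_K)$.

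For part 2, apply part 1 starting from a time in $[s,t]$ at which the level is largest. ∎

**Proof of Lemma 2.3.** Lemma 2.2 applies with the linear functions $\langle v,\cdot\rangle$, $v\in V$. Let $C=(1+L)M$. If $\ell_t\le C$ for all $t$, then $\langle v_t,z_t-z_0\rangle\le C+L\|z_0\|$, and the walk is bounded by Lemma 2.1.

Suppose instead that $\ell_s>C$ for some $s$. Let $c>0$ be the least nonzero distance from the origin to the convex hull of a subset of $V$. If $\ell_r\le\ell_s+1$ for $s\le r<t$, then Lemma 2.2 gives
$$
\langle v_r,z_s\rangle=\ell_r-\langle v_r,z_r-z_s\rangle\ge\ell_s-M-LM>0\qquad(s\le r<t).
$$
The convex hull of these steps therefore misses the origin, so $c(t-s)\le\|z_t-z_s\|\le M$. It follows that the level exceeds $\ell_s+1$ within $M/c$ steps. Repeating the argument, and using part 2 of Lemma 2.2 at intermediate times, gives $\liminf_t\ell_t/t>0$. ∎

The next two proofs share a scaling argument. Let $\mathcal M(V)$ be the finite set consisting of the minimum-norm points of the convex hulls of the nonempty subsets of $V$.

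**Lemma A.1.** *Let $(z_t^k)_t$, for $k\ge1$, be steady walks in $\mathbb R^N$ with a common constant $D$. Suppose their steps come from lists of $K$ vectors that converge to a list $V$. Suppose also that $R_k=\|z_0^k\|\to\infty$, $z_0^k/R_k\to e$ and $\rho_0^k\to\bar\rho$, and that for some $c>0$,*
$$
\limsup_{k\to\infty}\ \max_{0\le t\le cR_k}\rho_t^k\le\bar\rho .
$$
*Then $\bar\rho\,e\in\mathcal M(V)$.*

**Proof.** Decrease $c$ so that $cL\le\frac12$. After linear interpolation, the functions $\tau\mapsto z^k_{\tau R_k}/R_k$ and $\tau\mapsto\ell^k_{\tau R_k}/R_k$ are uniformly bounded and uniformly Lipschitz on $[0,c]$. Along a subsequence they converge uniformly to Lipschitz functions $Z$ and $\phi$, with $Z(0)=e$ and $\|Z\|\ge\frac12$.

Let $V(\tau)=\{v\in V:\langle v,Z(\tau)\rangle=\phi(\tau)\}$. If $v\notin V(\tau)$, then by uniform convergence the corresponding step is not used in a fixed neighborhood of the rescaled time $\tau$, once $k$ is large. Hence $\dot Z(\tau)\in\operatorname{conv}V(\tau)$ wherever this derivative exists.

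A Lipschitz function has derivative zero at almost every point of its zero set. Apply this to the finitely many functions $\langle v,Z\rangle-\phi$. For almost every $\tau$ we obtain
$$
\langle v,Z\rangle=\phi\quad\text{and}\quad\langle v,\dot Z\rangle=\dot\phi\qquad\text{for all }v\in\operatorname{conv}V(\tau).
$$
Taking $v=\dot Z$ gives $\phi=\langle\dot Z,Z\rangle$ and $\dot\phi=\|\dot Z\|^2$. Moreover, $\langle v-\dot Z,\dot Z\rangle=0$ on $\operatorname{conv}V(\tau)$, so $\dot Z$ is the minimum-norm point of that set. Thus $\dot Z\in\mathcal M(V)$ almost everywhere.

The Lipschitz function $\varrho=\phi/\|Z\|$ now satisfies, almost everywhere,
$$
\dot\varrho=\frac{\|\dot Z\|^2-\varrho^2}{\|Z\|}=\frac1{\|Z\|}\Big\|\dot Z-\varrho\frac Z{\|Z\|}\Big\|^2\ge0 .
$$
By hypothesis $\varrho\le\bar\rho=\varrho(0)$, so $\varrho$ is constant. Therefore $\bar\rho Z/\|Z\|=\dot Z\in\mathcal M(V)$ almost everywhere. Letting $\tau\to0$ finishes the proof. ∎

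**Proof of Lemma 2.4.** Whenever $\rho_t>0$, we have
$$
\|z_{t+1}\|\ge\|z_t\|,\qquad|\rho_{t+1}-\rho_t|\le\frac{D+L^2}{\|z_t\|}. \tag{5}
$$
Suppose no $R$ works. Then there are counterexamples with $s=0$ and $\|z_0^k\|\to\infty$. Passing to a subsequence, we may assume that their lists of steps converge to some $V$ and that $\rho_0^k\to a\ge2\epsilon$. Choose $a-\epsilon<a_1<a_2<a$ such that $a_2$ is not the norm of any point of $\mathcal M(V)$.

For large $k$, let $t_k$ be the first time with $\rho_t^k<a_1$, and let $s_k$ be the last earlier time with $\rho_t^k\ge a_2$. By (5), $\|z^k_{s_k}\|\to\infty$ and $\rho^k_{s_k}\to a_2$. Also by (5),
$$
t_k-s_k\ge\frac{a_2-a_1}{D+L^2}\,\|z^k_{s_k}\| .
$$
On $(s_k,t_k]$ we have $\rho^k_t<a_2$. Restart the walks at $s_k$, and pass to a subsequence along which their initial directions converge. Lemma A.1 yields a point of $\mathcal M(V)$ of norm $a_2$, a contradiction. ∎

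**Proof of Theorem 2.1.** If the walk is bounded, take $z^*=0$. Otherwise $\ell_t$ grows linearly by Lemma 2.3. Since $\ell_t/L\le\|z_t\|\le\|z_0\|+Lt$, we get $\|z_t\|\to\infty$ and $\liminf_t\rho_t>0$. Lemma 2.4 gives $\liminf_t\rho_t\ge\limsup_t\rho_t-\epsilon$ for every small $\epsilon$, so $\rho_t$ converges to some $\bar\rho>0$. Consequently,
$$
\|z_{t+1}\|-\|z_t\|=\frac{2\ell_t+\|v_t\|^2}{\|z_{t+1}\|+\|z_t\|}\to\bar\rho,\qquad
\frac{\|z_t\|}t\to\bar\rho,\qquad\frac{\ell_t}t\to\bar\rho^2 .
$$
Applied to tails of the walk, Lemma A.1 shows that every limit point of $z_t/t$ lies in $\mathcal M(V)$. A bounded sequence with vanishing increments and finitely many limit points converges. Let $z^*=\lim_tz_t/t$, so that $\|z^*\|=\bar\rho$.

Now $\langle v_t,z^*\rangle=\ell_t/t+o(1)\to\|z^*\|^2$. The left side takes finitely many values, so $\langle v_t-z^*,z^*\rangle=0$ for all large $t$. From then on, the residual $z_t-tz^*$ is a walk with steps in $V-z^*$ and levels
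$$
\langle v_t-z^*,\,z_t-tz^*\rangle=\ell_t-\langle z^*,z_t\rangle .
$$
These levels have bounded increments, so the residual is steady. They are also $o(t)$, so the residual is bounded by Lemma 2.3. ∎

**Proof of Theorem 2.2.** Put $z=\eta^{-1}(u,\beta/\sqrt\kappa)$. Let $L_0\ge\sqrt\kappa$ bound the norms of the $g_i$ and the Lipschitz constants of the $q_i$.

When example $i$ is evaluated at $z$, it contributes the step $(g_i(u),0)$ if $q_i(u)\le\beta$, and the step $(0,\sqrt\kappa)$ otherwise. In both cases, the inner product of this step with $z$ is
$$
\varphi_i(z):=\eta^{-1}\min\{q_i(u),\beta\}.
$$
Each $\varphi_i$ is $L_0$-Lipschitz in $z$. Let $\Phi=\sum_i\varphi_i$, and let $v_t$ be the sum of the $n$ contributions in epoch $t$. The vectors $v_t$ lie in a finite set depending only on the model, the data and $\kappa$. All evaluation points of the epoch are within $nL_0$ of $z_t$, so
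$$
|\ell_t-\Phi(z_t)|\le2n^2L_0^2,\qquad|\Phi(z_{t+1})-\Phi(z_t)|\le n^2L_0^2. \tag{6}
$$
Thus $(z_t)$ is steady with $D=5n^2L_0^2$. Lemma 2.3 and (6) give the stated criterion for the run to be unbounded.

Suppose the run is unbounded. Then $\Phi(z_t)$ grows linearly, and $z_t=tz^*+\mathcal O(1)$ by Theorem 2.1. Since $\Phi(z_t)\le n\beta_t/\eta$, the last coordinate of $z^*$ is positive. We can therefore write $z^*=n\lambda\,(w,1/\sqrt\kappa)$ with $\lambda>0$. This gives the expansions of $\beta_t$ and $u_t$.

For $\beta_t>0$ we have $\Phi(z_t)=\eta^{-1}n\beta_t\,(1-H(u_t/\beta_t))$, so linear growth of $\Phi(z_t)$ implies $H(w)<1$. In particular $w\ne0$, and the rate for the direction follows.

It remains to verify (2) and (3). At the evaluation points, $u/\beta\to w$. So in all late epochs, example $i$ updates $u$ if $q_i(w)<1$ and updates $\beta$ if $q_i(w)>1$. Since $g_i(u)=g_i(u/\beta)$ takes finitely many values, every gradient it contributes in a late epoch lies in $\partial q_i(w)$.

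For each $i$, consider the fraction of the first $t$ epochs in which example $i$ updates $u$. Choose a subsequence of times along which all these fractions converge, with limits $\nu_i$. Averaging the steps gives
$$
n\lambda w\in\sum_i\nu_i\,\partial q_i(w),\qquad\frac{n\lambda}{\sqrt\kappa}=\sqrt\kappa\sum_i(1-\nu_i).
$$
This is (2) together with the first equality in (3). Finally, every element of $\partial q_i(w)$ has inner product $q_i(w)$ with $w$. Hence
$$
\lambda\|w\|^2=\frac1n\sum_i\nu_iq_i(w)=\frac1n\sum_i\nu_i-H(w).
$$
Eliminating $\sum_i\nu_i$ gives the second equality in (3). ∎

**Remark A.1 (Momentum).** Index the batches by $j$, and suppose $z_{j+1}=z_j+d_j+\theta(z_j-z_{j-1})$, where $0\le\theta<1$ and $d_j$ is the usual batch step at $z_j$. The differences $z_j-z_{j-1}$ are bounded. So $\tilde z_j=z_j-\theta z_{j-1}$ satisfies $\tilde z_{j+1}=\tilde z_j+d_j$ and $\tilde z_j=(1-\theta)z_j+\mathcal O(1)$. The batch step is unchanged when its evaluation point is multiplied by $1-\theta$. It is thus evaluated within bounded distance of $\tilde z_j$, and (6) holds for $\tilde z$ with a larger constant. The proof above then applies, with $\beta_t=\eta n\lambda t/(1-\theta)+\mathcal O(1)$.

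**Proof of Theorem 2.3.** Keep $z$ and $L_0$ from the proof of Theorem 2.2. Let $S_t=\{i:q_i(u_t)\le\beta_t\}$ and $G_t=\sum_i(\beta_t-q_i(u_t))_+$. By Assumption 2.1,
$$
-\eta G_t=\langle u_{t+1}-u_t,\,u_t\rangle-\eta|S_t|\beta_t. \tag{7}
$$
If $\beta$ is raised only finitely often, then (7) bounds $\langle u_{t+1}-u_t,u_t-u_0\rangle$ from above. The run is then bounded by Lemma 2.1.

*The hinge loss stays bounded.* Consider an interval of times on which $\beta_t$ is constant. By (7), $-\eta G_t$ is the value at $u_t$ of one of finitely many affine functions, whose gradient is $u_{t+1}-u_t$. Only the constant terms of these functions depend on $\beta$. Also, at all times, $|G_{t+1}-G_t|\le D_1:=n\alpha+\eta n^2L_0^2$.

By part 2 of Lemma 2.2, $G_t$ rises by at most $M/\eta$ over the interval, with $M$ independent of $\beta$. Immediately after $\beta$ is raised, $G_t\le\zeta+D_1$. Hence, at all times after the first raise,
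$$
G_t\le C_1:=\zeta+D_1+M/\eta. \tag{8}
$$

*Unbounded runs.* Suppose $\beta$ is raised infinitely often. Split each iteration into the single steps $(g_i(u_t),0)$ for $i\in S_t$, followed by $(0,\sqrt\kappa)$ if $\beta$ is raised. Every iteration yields between $1$ and $n+1$ steps. By (8), each of them has level $\beta_t/\eta+\mathcal O(1)$, so the refined walk is steady.

This walk is unbounded, so Lemma 2.3 gives $\beta_t=\Theta(t)$. Theorem 2.1 then gives $u_t=\beta_tw+\mathcal O(1)$ for some $w$. By (8), $q_i(w)\ge1$ for all $i$, and in particular $w\neq0$.

For large $t$, the set $S_t$ contains only indices with $q_i(w)=1$, and their gradients lie in $\partial q_i(w)$. Averaging the steps as before gives $w\in\sum_i\mu_i\,\partial q_i(w)$, with $\mu\ge0$ supported on those indices. Some $\mu_i$ is positive, so $\min_iq_i(w)=1$. Both rates follow because the $q_i$ are Lipschitz and positively homogeneous.

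*The two criteria.* Suppose $\beta$ is raised for the last time to a value $\beta>C_1$. From then on $S_t\ne\emptyset$, and $q_i(u_t)\ge\beta-C_1$ by (8). So $\|u_t\|^2$ grows by at least $2\eta(\beta-C_1)$ per iteration, contradicting the boundedness of runs with finitely many raises.

For a linear model with hard-margin solution $\bar w$, neither $\beta_t$ nor $\langle\bar w,u_t\rangle$ ever decreases. Every iteration increases the first by $\alpha$ or the second by at least $\eta$, so the run is unbounded. ∎

**Proof of Corollary 2.4.** In a bounded run, $\beta$ is eventually constant. Every late epoch then adds $\eta\sum_iy_ix_i\ne0$ to $u$, a contradiction.

For a linear model, $\Phi$ is concave. Condition (2) and the first equality in (3) say exactly that $z^*=n\lambda(w,1/\sqrt\kappa)$ is a supergradient of $\Phi$ at $z^*$. Equivalently, $z^*$ maximizes the strictly concave function $\Phi(z)-\frac12\|z\|^2$. These conditions therefore determine $(w,\lambda)$, and they involve only the data and $\kappa$.

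For $w=\bar w$, condition (2) says that $\nu_i=n\lambda\mu_i\le1$ for some hard-margin multipliers $\mu$. All such multipliers satisfy $\sum_i\mu_i=\|\bar w\|^2$, so (3) becomes $\lambda=\kappa/(1+\kappa\|\bar w\|^2)$. The conditions can thus be met exactly when $n\kappa\mu^*\le1+\kappa\|\bar w\|^2$. ∎

## B Omitted proofs from Section 3

**Proof of Theorem 3.1.** If $\operatorname{err}^*=\frac12$, every classifier is optimal. So let $\Gamma=1-2\operatorname{err}^*>0$ and fix $0<\epsilon<\Gamma/14$. Write $w_t=u_t/\beta_t$ and
$$
\Lambda_t=\frac{1-H(w_t)}{\sqrt{1+\kappa\|w_t\|^2}}
=\frac{\frac1n\sum_i\min\{q_i(u_t),\beta_t\}}{\sqrt{\beta_t^2+\kappa\|u_t\|^2}} .
$$
The high-probability events below depend only on the sample and the initialization, so they cover all batches and orders at once.

*Step 1: the choice of $\eta_0$.* In the proof of Theorem 2.2 we may take $L_0=1$. The epochs then form a steady walk with
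$$
N=2md+1,\qquad K=(4^m+1)^n,\qquad L=n,\qquad D=5n^2 .
$$
Let $R$ be given by Lemma 2.4 for these values and the accuracy $\epsilon_n=\sqrt\kappa/3$, where $\kappa=n^{-1/2}$. Set $\eta_0=\min\{1/R,\ \epsilon_n/(2n^2)\}$.

Since $\beta_t\ge1$, we have $\|z_t\|\ge1/\eta\ge R$. Also $\Phi(z_t)/\|z_t\|=n\sqrt\kappa\,\Lambda_t$, so (6) gives $|\rho_t-n\sqrt\kappa\,\Lambda_t|\le\epsilon_n$. Lemma 2.4 now yields
$$
\Lambda_s\ge\tfrac1n\quad\Longrightarrow\quad\Lambda_t\ge\Lambda_s-\tfrac1n\ \text{ and }\ \rho_t\ge\epsilon_n\quad\text{for all }t\ge s. \tag{9}
$$

*Step 2: a comparator.* For bounded measurable $\psi:\mathbb R^d\to\mathbb R^d$ and $\omega\sim\mathcal N(0,I_d)$, let
$$
h_\psi(x)=\mathbb E_\omega\big[\mathbf 1[\langle\omega,x\rangle>0]\,\langle\psi(\omega),x\rangle\big].
$$
These functions are dense in $L^1(\mathbb P_x)$. Indeed, suppose $\chi\in L^\infty(\mathbb P_x)$ annihilates all of them. Taking $\psi$ parallel to $e_d$ shows that the signed measure $\chi(x)\langle e_d,x\rangle\,d\mathbb P_x$ gives mass zero to $\{x:\langle\omega,x\rangle>0\}$ for almost every $\omega$.

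The map $x\mapsto x/\langle e_d,x\rangle$ identifies the open hemisphere with $\mathbb R^{d-1}$ and turns these sets into affine half-spaces. So almost every one-dimensional projection of the image measure vanishes, and hence so does its Fourier transform. Thus $\chi=0$, and density follows from the Hahn–Banach theorem.

The Bayes classifier has hinge risk $2\operatorname{err}^*$. We may therefore fix $\psi$ such that $h_\psi$ has hinge risk at most $2\operatorname{err}^*+\epsilon$. Let $B=\max\{1,\sup\|\psi\|\}$, and define $U$ by $U_j^\pm=\pm\psi(\omega_j)/\sqrt{2m}$. Then $\|U\|\le B$ and $\langle g_i(u_0),U\rangle=y_i\hat h(x_i)$, where
$$
\hat h(x)=\frac1m\sum_j\mathbf 1[\langle\omega_j,x\rangle>0]\,\langle\psi(\omega_j),x\rangle .
$$
Since $\mathbb E|\hat h(x_i)-h_\psi(x_i)|\le B/\sqrt m$, the quantity $\hat H=\frac1n\sum_i(1-y_i\hat h(x_i))_+$ converges in probability to the hinge risk of $h_\psi$.

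*Step 3: linearization.* Let $\delta_i$ be the supremum of $\|g_i(u)-g_i(u_0)\|$ over the ball $\|u-u_0\|\le3B$. The square of this norm is the fraction of neurons whose activation on $x_i$ has changed.

A neuron with $|\langle\omega_j,x_i\rangle|>(\log n)^{-1/2}$ must move by at least $\sqrt{\log n/(2m)}$ to change its activation. Inside the ball, at most a fraction $9B^2/\log n$ of the neurons move that far. Therefore
$$
\mathbb E\,\delta_i^2\le(\log n)^{-1/2}+9B^2/\log n\to0 .
$$
Put $\bar\delta=\frac1n\sum_i\delta_i$. With probability tending to one,
$$
\hat H+7B\bar\delta\le2\operatorname{err}^*+2\epsilon. \tag{10}
$$
We have $q_i(u_0)=0$. For $u$ in the ball, integrating along the segment from $u_0$ to $u$ gives $|q_i(u)-\langle g_i(u_0),u-u_0\rangle|\le3B\delta_i$. With $\bar u=u_0+U$, it follows that
$$
\langle g_i(u),u-\bar u\rangle\le q_i(u)-y_i\hat h(x_i)+7B\delta_i .
$$
For $\beta\ge1$ this implies
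$$
\mathbf 1[q_i(u)\le\beta]\,\langle g_i(u),u-\bar u\rangle\le-(1-q_i(u))_++(1-y_i\hat h(x_i))_++(\beta-1)+7B\delta_i. \tag{11}
$$

*Step 4: one good epoch.* Let $\tau=\eta n\le1/n$, and suppose $\|u_t-\bar u\|\le B$. All evaluation points of epoch $t$ are within $\tau$ of $u_t$, so they lie in the ball. They also satisfy $1\le\beta\le1+\kappa\tau(t+1)$. Expanding the square and summing (11) over the epoch gives
$$
\|u_{t+1}-\bar u\|^2\le\|u_t-\bar u\|^2+2\tau\Big(\hat H+7B\bar\delta-H(u_t)+\kappa\tau(t+1)+3\tau\Big).
$$
The term $3\tau$ covers the squared step and the replacement of the evaluation points by $u_t$.

Let $T=\lceil B^2/(\epsilon\tau)\rceil$. For large $n$ and all $t\le T$, we have $\kappa\tau(t+1)+3\tau\le\epsilon$. On the event (10), the squared distance thus falls by at least $2\tau\epsilon$ per epoch, as long as $t\le T$ and $H(u_t)>2\operatorname{err}^*+4\epsilon$. It starts at no more than $B^2$. So there is $t_1\le T$ with
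$$
H(u_{t_1})\le2\operatorname{err}^*+4\epsilon,\qquad\|u_{t_1}-u_0\|\le2B,\qquad1\le\beta_{t_1}\le1+\epsilon .
$$
Moreover, $\mathbb E\,\kappa\|u_0\|^2=d(\log n)^2/\sqrt n\to0$. Hence, with probability tending to one,
$$
\Lambda_{t_1}\ge\frac{1-H(u_{t_1})}{1+2\epsilon}\ge\frac{\Gamma-4\epsilon}{1+2\epsilon}\ge\Gamma-6\epsilon .
$$

*Step 5: all later epochs.* By (9), for large $n$ we have $\Lambda_t\ge\Gamma-7\epsilon\ge\Gamma/2$ for all $t\ge t_1$. Consequently,
$$
H(w_t)\le2\operatorname{err}^*+7\epsilon,\qquad\|w_t\|\le A:=2n^{1/4}/\Gamma. \tag{12}
$$
Also by (9), the levels stay bounded away from zero, so the run is unbounded. Its limit $w=\lim_tw_t$ satisfies (12) as well.

Let $\mathcal H$ denote the population hinge risk. The function $f(\cdot\,;w')$ is a combination of ReLUs with unit-norm weights, whose coefficients have absolute sum at most $\|w'\|$. By the contraction inequality (Ledoux and Talagrand, 1991), the class with $\|w'\|\le A$ has Rademacher complexity at most $2A/\sqrt n$. Symmetrization and a second contraction give
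$$
\mathbb E\sup_{\|w'\|\le A}\big(\mathcal H(w')-H(w')\big)\le\frac{4A}{\sqrt n}\to0 .
$$
The supremum is nonnegative, as $w'=0$ shows. By Markov's inequality it is at most $\epsilon$ with probability tending to one.

Finally, Zhang's (2004) inequality for the hinge loss states that $\operatorname{err}(w')-\operatorname{err}^*\le\mathcal H(w')-2\operatorname{err}^*$. Combining it with (12) shows that, with probability tending to one, the limit $w$ and every $u_t$ with $t\ge t_1$ have error at most $\operatorname{err}^*+8\epsilon$. Since $\epsilon$ was arbitrary, the theorem follows. ∎

**Proof of Proposition 3.2.** At a hard-margin KKT point all three coordinates are positive, with $b_i=\mu_ia$ and $a=\mu_1b_1+\mu_2b_2$. Both multipliers are then positive, so $b_1=b_2$ and $a=\sqrt2\,b_1$. This direction is therefore also the unique maximizer of the normalized margin.

Along the run, the coordinates stay positive and never decrease. Each active example $i$ adds $\eta a$ to $b_i$ and $\eta b_i$ to $a$. Every iteration thus applies one of four linear maps, all invertible because $\eta<1/\sqrt2$. Outside a countable union of planes of initial points, we therefore have $b_1\ne b_2$ at all times.

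Each update on example $i$ increases $q_i$ by at least a fixed amount, so $\beta$ is raised infinitely often. It follows that there are infinitely many updates and that $a\to\infty$.

The margins never decrease, so $\beta\le\min_iq_i+\alpha$ at all times. An update on both examples therefore requires $a|b_1-b_2|\le\alpha$. Such an update preserves $b_1-b_2\ne0$, so updates on a single example must occur infinitely often.

An update on example $i$ alone increases $b_i/b_{3-i}$ by $\eta a/b_{3-i}$. If the direction converged to the KKT direction, this ratio would tend to $1$ while these increments tended to $\sqrt2\,\eta$, which is impossible. Since the maximizer on the unit sphere is unique, the normalized margin cannot converge to its maximum either. ∎
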